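# SMOOTH COSTS AND UNIQUENESS OF LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed endpoint problems with control constraints, strong normality of a process is known to be equivalent to existence and uniqueness of multipliers for every cost that the process minimizes, provided costs discontinuous in time are admitted. We ask what happens if the costs must be of class $C^s$. We assume smooth data, linearly independent active gradients, and a process with finitely many smooth arcs. The equivalence then survives for $s=1$ and can fail for every $s\ge2$. Under two nondegeneracy assumptions at the junctions, we find the exact substitute for strong normality for each $1\le s\le\infty$. It rests on the least order to which a multiplier of the maximum principle can vanish at a junction. If the first derivative of the control to jump has order $r\ge1$, this least order is, for smooth costs, $r$, $r+1$ or $r+2$, according to the parity of $r$ and the contact of the control with the constraints.

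> *The course of true love never did run smooth.*
> William Shakespeare

## 1. Introduction

This paper concerns the weakest condition on the constraints of an optimal control problem which guarantees one and only one multiplier, whatever the cost. Our question is whether that condition depends on the smoothness required of the cost.

In nonlinear programming, Kyparisis [9] characterized uniqueness for a given cost by the strict Mangasarian–Fromovitz condition, and Wachsmuth [13] characterized uniqueness for all costs by linear independence. Cortez and Rosenblueth [4] examined both results in optimal control. They found that the strict condition is no longer necessary, but that Wachsmuth's theorem carries over, with linear independence replaced by strong normality. A characterization for a given cost was later supplied by Becerril, Cortez and Rosenblueth [2]. Mixed constraints are treated in [6], and abstract cone constraints in [12].

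The cost used in [4] to prove the necessity of strong normality jumps whenever the set of active constraints changes, however smooth the data may be. We shall see that some roughness is unavoidable. Even with a scalar control and the single constraint $u\ge0$, a process which is not strongly normal may have exactly one multiplier for every smooth cost that it minimizes. The reason is that a smooth cost forces the multiplier of a constraint to vanish rapidly at certain junctions, leaving no room to add a solution of the homogeneous system without violating the sign condition.

We work with smooth data, independent active gradients and finitely many smooth arcs. At junctions where the control is continuous but not smooth, we assume that no further constraint is merely touched and that the break in the control is felt by the dynamics (see (H1) and (H2) below). In this setting, Theorems 4.2 and 4.4 determine the sharp order of vanishing. Theorem 5.7, our main result, then characterizes uniqueness for all $C^s$ costs by a condition which we call $s$-normality. Examples show that no two of these conditions coincide.

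The role of parity at junctions is classical. McDanell and Powers [10] proved, for piecewise analytic controls and under a strengthened generalized Legendre–Clebsch condition, that the order of a singular arc and that of the first discontinuous derivative of the control have odd sum. Continuation of extremals at a boundary is studied in [7]. Bonnans and Hermant [3] analyze the junction behavior of controls and multipliers under the strengthened Legendre–Clebsch condition. No condition of this kind is available to us, since all costs have to be considered. We also need a converse, which produces a cost with prescribed multiplier behavior along a given process. To our knowledge, neither the sharp orders nor the dependence of the uniqueness condition on $s$ has been obtained before.

## 2. The finite dimensional case

It is useful to recall why the question does not arise in nonlinear programming. Throughout, *smooth* means $C^\infty$. Let $x_0$ satisfy finitely many smooth constraints $g_\alpha\le0$, $g_\beta=0$, and let $1\le s\le\infty$.

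**Theorem 2.1** (Wachsmuth [13]). *The following are equivalent:*

a. *The gradients of the constraints active at $x_0$ are linearly independent.*

b. *Every $C^s$ function with a constrained local minimum at $x_0$ has exactly one multiplier there.*

The result is stated in [13] for $s=1$, but the value of $s$ plays no part. Indeed, minus the sum of the active $g_\alpha$ is a smooth cost minimized at $x_0$. It has a multiplier whose active inequality components equal 1, and a small multiple of any linear relation among the active gradients can be added to that multiplier.

To imitate this argument in optimal control, one needs a multiplier that dominates the negative part of a given solution of the homogeneous system. At the end of a boundary arc both may tend to zero, and their rates must be compared.

## 3. Optimal control

Let $T=[t_0,t_1]$, let $\xi_0,\xi_1\in\mathbb R^n$, and let $R,Q$ be disjoint finite sets. Let $f:\mathbb R\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $\varphi_i:\mathbb R^m\to\mathbb R$ $(i\in R\cup Q)$ be smooth, and set
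$$U=\{u\mid\varphi_\alpha(u)\le0\ (\alpha\in R),\ \varphi_\beta(u)=0\ (\beta\in Q)\},\qquad I_a(u)=\{\alpha\in R\mid\varphi_\alpha(u)=0\}.$$
As in [4], we impose the *rank condition*: for $u\in U$, the gradients $\varphi_i'(u)$ $(i\in I_a(u)\cup Q)$ are linearly independent. No growth conditions are imposed.

Let $S$ be the set of pairs $(x,u)$, with $x$ piecewise $C^1$ and $u$ piecewise continuous, such that
$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U,\quad x(t_0)=\xi_0,\quad x(t_1)=\xi_1.$$
Problem P($L$) is to minimize $I(x,u)=\int_TL(t,x(t),u(t))\,dt$ on $S$.

Fix $(x_0,u_0)\in S$. We assume throughout that it has *finitely many smooth arcs*. This means that there is a finite partition of $T$ such that, on each open subinterval, $I_a(u_0(t))$ is constant and $u_0$ agrees with a function smooth on $\mathbb R$. Values of controls and of piecewise continuous multipliers at partition points are disregarded.

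For $s\in\{1,2,\dots,\infty\}$, let $\mathcal F_s$ be the set of $L\in C^s(T\times\mathbb R^n\times\mathbb R^m)$ for which $(x_0,u_0)$ solves P($L$) locally in the sense of [4], that is, among the elements of $S$ with $x$ uniformly close to $x_0$. Below, $*$ denotes transpose, and derivatives written without arguments are evaluated along $(x_0,u_0)$.

**Definition 3.1.** Let $\Lambda(L)$ be the set of pairs $(p,\mu)$, with $p$ piecewise $C^1$ and $\mu$ piecewise continuous, such that

i. $\mu_\alpha(t)\ge0$ and $\mu_\alpha(t)\varphi_\alpha(u_0(t))=0$ $(\alpha\in R)$;

ii. $\dot p=-f_x^*p+L_x^*$;

iii. $f_u^*p=L_u^*+\varphi'^*\mu$.

Let $\Lambda_P(L)$ consist of those pairs for which, in addition,

iv. $u_0(t)$ minimizes $L(t,x_0(t),\cdot)-\langle p(t),f(t,x_0(t),\cdot)\rangle$ on $U$.

**Definition 3.2.** Let $\mathcal N$ be the space of pairs $(q,\nu)$ satisfying
$$\nu_\alpha(t)\varphi_\alpha(u_0(t))=0\ \ (\alpha\in R),\qquad\dot q=-f_x^*q,\qquad f_u^*q=\varphi'^*\nu.$$
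The process is *strongly normal* if $\mathcal N=\{0\}$. It is *weakly normal* if zero is the only element of $\mathcal N$ with $\nu_\alpha\ge0$ for all $\alpha\in R$.

In [4, Section 4] these properties are called normality relative to $S_0$ and to $S$. By the rank condition, $q(t_0)$ determines $(q,\nu)$, and $\nu$ is smooth on each arc up to its endpoints.

We use the maximum principle in the following form [1, Section 4.2]. If $L\in\mathcal F_1$, there exist $\lambda_0\ge0$ and $p$, not both zero, satisfying 3.1(ii) and (iv) with $\lambda_0L$ in place of $L$. The rank condition then provides $\mu$ satisfying (i) and (iii) for $\lambda_0L$. Since weak normality excludes $\lambda_0=0$, we have the following.

**Theorem 3.3.** *If $(x_0,u_0)$ is weakly normal and $L\in\mathcal F_1$, then $\Lambda_P(L)\ne\emptyset$.*

Theorem 4.9 of [4] states that strong normality holds if and only if $\Lambda(L)$ is a singleton for every cost minimized by the process. There the costs are $C^1$ in $(x,u)$ but only piecewise continuous in $t$.

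Let us now describe the points where smoothness matters. At an interior partition point $\tau$, let $A^-$ and $A^+$ be the active sets on the arcs to the left and to the right. Let $u^-$ and $u^+$ be smooth extensions of $u_0$ from those arcs, and put
$$E^+=A^+\setminus A^-,\qquad E^-=A^-\setminus A^+,\qquad E=E^+\cup E^-.$$
The *order* $r\in\{0,1,\dots,\infty\}$ of $\tau$ is the order of vanishing of $u^+-u^-$ at $\tau$.

**Definition 3.4.** We call $\tau$ a *junction* if $E\neq\emptyset$ and $1\le r<\infty$. In that case define $w\neq0$ by
$$u^+(t)-u^-(t)=(t-\tau)^rw+O(|t-\tau|^{r+1}).$$
For $\alpha\in E^\pm$, the *order of contact* $k_\alpha\le\infty$ is the order of vanishing of $\varphi_\alpha(u^\mp(t))$ at $\tau$.

These quantities do not depend on the extensions. For $\alpha\in E^\pm$ the function $\varphi_\alpha(u^\pm(t))$ vanishes to infinite order at $\tau$. Hence
$$k_\alpha\ge r,\qquad\text{and}\qquad k_\alpha=r\iff\varphi_\alpha'(u_0(\tau))w\ne0.\tag{1}$$

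**Definition 3.5.** At a junction, for $\alpha\in E^\pm$, let
$$\ell_\alpha=\begin{cases}r&\text{if $r$ is odd and $k_\beta=r$ for some $\beta\in E^\pm$,}\\ r+2&\text{if $r$ is even and $k_\alpha=r$,}\\ r+1&\text{otherwise,}\end{cases}$$
and set
$$\kappa_\alpha=\min\big(\{\ell_\alpha\}\cup\{k_\beta\mid\beta\in E^\mp\}\big),\qquad\kappa_\alpha(s)=\min\{s,\kappa_\alpha\}.$$

In the usual situation, where $E=\{\alpha\}$, this reduces to three cases.

| Contact | $\kappa_\alpha$ |
|---|---|
| $k_\alpha=r$, with $r$ odd | $r$ |
| $k_\alpha>r$ | $r+1$ |
| $k_\alpha=r$, with $r$ even | $r+2$ |

The following assumptions will be used only where indicated.

**(H1)** At every junction, $I_a(u_0(\tau))=A^-\cup A^+$.

**(H2)** At every junction, $f_u(\tau,x_0(\tau),u_0(\tau))w\ne0$.

The first is automatic if there is only one inequality constraint, and the second if $f_u$ has rank $m$.

**Note 3.6.** Reversing time, and replacing $f,p$ by $-f,-p$, preserves Definitions 3.1 and 3.2, the orders $r,k_\alpha$, and both assumptions. It interchanges $E^+$ and $E^-$. In local arguments we may therefore suppose that $\tau=0$ and that the index under study lies in $E^+$.

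## 4. Junction conditions

In this section we show that $\kappa_\alpha(s)$ governs the decay of $\mu_\alpha$. We begin by comparing the two arcs that meet at a partition point.

Let $\tau=0$ be an interior partition point with $E\ne\emptyset$ and $1\le r\le\infty$. Let $L\in C^s$ with $s$ finite, and let $(p,\mu)$ satisfy 3.1(i)–(iii), except possibly for the sign of $\mu$.

By the rank condition, the equations $\varphi_i=0$ $(i\in(A^+\cap A^-)\cup Q)$ define a manifold near $u_0(0)$. It has a smooth local parametrization $u=\Psi(v)$ with
$$\Psi(0)=u_0(0),\qquad\varphi_\alpha(\Psi(v))=v_\alpha\quad(\alpha\in E),$$
where $E$ labels some of the coordinates of $v$. For small $\pm t\ge0$ write $u_0(t)=\Psi(v^\pm(t))$, with $v^\pm$ smooth near $0$ and $v^\pm_\alpha\equiv0$ for $\alpha\in E^\pm$. Set
$$F(t,x,v)=f(t,x,\Psi(v)),\qquad G(t,x,v,p)=L(t,x,\Psi(v))-\langle p,F(t,x,v)\rangle.$$
On a full neighborhood of $0$, let $x^\pm,p^\pm$ solve
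$$\dot x=F(t,x,v^\pm(t)),\qquad\dot p=G_x^*(t,x,v^\pm(t),p)$$
with initial values $x_0(0),p(0)$. They agree with $x_0,p$ for $\pm t\ge0$. The functions
$$g^\pm(t,v)=G(t,x^\pm(t),v,p^\pm(t)),\qquad\gamma^\pm(t)=g_v^\pm(t,v^\pm(t))^*$$
are of class $C^s$ and $C^{s-1}$ respectively. We write $\Delta v=v^+-v^-$, and similarly for other pairs, and expand
$$\Delta\gamma(t)=\sum_{j<s}d_jt^j+o(|t|^{s-1}).$$

By 3.1(iii), for small $\pm t>0$ we have $\gamma_\alpha^\pm=-\mu_\alpha$ if $\alpha\in E^\pm$, and all other components of $\gamma^\pm$ vanish. Thus the Taylor coefficients of $\gamma^+$ and $\gamma^-$ are supported in the disjoint sets $E^+$ and $E^-$. It follows that each $d_j$ is supported in $E$, and that
$$\mu_\alpha(t)=-\sum_{j<s}d_{j,\alpha}t^j+o(t^{s-1})\qquad(\alpha\in E^+,\ t\downarrow0).\tag{2}$$

**Lemma 4.1.** *We have $d_j=0$ for $j<\min\{r,s\}$. In particular, if $(q,\nu)\in\mathcal N$ and $\alpha\in E$, then $\nu_\alpha(t)=O(|t|^j)$ for every finite $j\le r$.*

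**Proof.** Clearly $d_0=0$. If $s\ge2$, then $G_x$ and $G_v$ are locally Lipschitz. For finite $j\le r$ we have $\Delta v=O(|t|^j)$, so Gronwall's inequality gives $\Delta x,\Delta p=O(|t|^{j+1})$. Hence $\Delta\gamma=O(|t|^j)$. For the last assertion take $L=0$ and $s=j+1$, and use (2) and Note 3.6. $\square$

The sign condition and 3.1(iv) can force up to two further coefficients to vanish.

**Theorem 4.2.** *Assume* (H1). *Let $\tau$ be a junction, $\alpha\in E$, $1\le s\le\infty$, $L\in C^s$ and $(p,\mu)\in\Lambda_P(L)$. Then*
$$\mu_\alpha(t)=o\big(|t-\tau|^{\kappa_\alpha(s)-1}\big)\qquad(t\to\tau).$$
*If $s>\kappa_\alpha$, then $\mu_\alpha(t)=O(|t-\tau|^{\kappa_\alpha})$.*

**Proof.** We may suppose that $\tau=0$, $\alpha\in E^+$ and $s<\infty$. By (2) it suffices to show that $d_{j,\alpha}=0$ for $j<\kappa_\alpha(s)$. In view of Lemma 4.1, we may assume $\kappa_\alpha(s)>r$, so that $s\ge2$, and only $j=r$ and $j=r+1$ need attention.

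Write
$$\Delta v=at^r+bt^{r+1}+O(|t|^{r+2}),\qquad\Omega(t)=g^+_{vv}(t,v^+(t)).$$
For $\beta\in E$, the order of vanishing of $\Delta v_\beta$ is $k_\beta$.

Let $K=\{v\mid v_\beta\le0\ (\beta\in E)\}$. By (H1), $\Psi(v)\in U$ for all small $v\in K$. By 3.1(iv) and continuity, for small $t\ge0$ the point $v^+(t)$ minimizes $g^+(t,\cdot)$ on a fixed neighborhood of $0$ in $K$. Since $d_0=0$ implies $\gamma^+(0)=0$, we obtain
$$\langle v,\Omega(0)v\rangle\ge0\qquad(v\in K).\tag{3}$$

*The coefficient of order $r$.* Since $\Delta x,\Delta p=O(|t|^{r+1})$, we have $d_r=\Omega(0)a$.

From $\kappa_\alpha>r$ we get $a_\beta=0$ for $\beta\in E^-$ and, if $r$ is odd, also for $\beta\in E^+$. If $r$ is even and $\beta\in E^+$, then $\Delta v_\beta=-v_\beta^-\ge0$ for small $t<0$, so that $a_\beta\ge0$. In either case $-a\in K$.

By (2) and $\mu_\beta\ge0$, we have $d_{r,\beta}\le0$ for $\beta\in E^+$. Therefore
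$$0\le\langle a,\Omega(0)a\rangle=\sum_{\beta\in E^+}a_\beta d_{r,\beta}\le0.$$
Now apply (3) to $v=-a-\epsilon e_\beta$, where $\beta\in E^+$, $e_\beta$ is the corresponding unit vector and $\epsilon>0$. This gives $2\epsilon d_{r,\beta}+O(\epsilon^2)\ge0$. Consequently
$$\langle a,\Omega(0)a\rangle=0,\qquad d_{r,\beta}=0\quad(\beta\in E^+).\tag{4}$$

*The coefficient of order $r+1$.* Suppose that $\kappa_\alpha(s)=r+2$. Then $r$ is even, $a_\alpha>0$, $s\ge r+2\ge4$, and $a_\beta=b_\beta=0$ for $\beta\in E^-$.

Let $B=F_v$ and $D=(\partial^2G/\partial x_i\partial v_j)$, both evaluated at $(0,x_0(0),0,p(0))$. The differential equations yield
$$\Delta x=\frac{t^{r+1}}{r+1}Ba+O(|t|^{r+2}),\qquad\Delta p=\frac{t^{r+1}}{r+1}Da+O(|t|^{r+2}).$$
Expand $G_v$ about $(t,x^+,v^+,p^+)$. The quadratic remainder is $O(t^{2r})$, and $2r\ge r+2$. Hence
$$\Delta\gamma=\Omega(t)\Delta v+D^*\Delta x-B^*\Delta p+O(|t|^{r+2}),$$
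and so
$$d_{r+1}=\dot\Omega(0)a+\Omega(0)b+\frac1{r+1}(D^*B-B^*D)a.$$
The last matrix, familiar from Goh's condition [8], is skew-symmetric. Also $\langle a,\Omega(0)b\rangle=\langle d_r,b\rangle=0$, because by (4) the vector $d_r$ is supported in $E^-$, where $b$ vanishes. Thus
$$\rho:=\langle a,\dot\Omega(0)a\rangle=\sum_{\beta\in E^+}a_\beta d_{r+1,\beta}.\tag{5}$$
By (2), (4) and $\mu_\beta\ge0$, every term of this sum is nonpositive.

On the other hand, $v^+(t)-t^{3/2}a\in K$ for small $t>0$. By (4), $\gamma^+(t)=O(t^{r+1})=O(t^3)$ and $\langle a,\Omega(t)a\rangle=\rho t+O(t^2)$. Taylor's formula then gives
$$0\le g^+(t,v^+(t)-t^{3/2}a)-g^+(t,v^+(t))=\tfrac12\rho t^4+O(t^{9/2}).$$
So $\rho\ge0$, and every term in (5) is zero. Since $a_\alpha>0$, we conclude that $d_{r+1,\alpha}=0$. $\square$

We next show that these exponents are attained along every process satisfying (H2). Let $\mathcal M_s$ be the set of functions $\mu$ for which there exist $L\in C^s$ and $p$ such that $(x_0,u_0)$ solves P($L$) *globally* and $(p,\mu)\in\Lambda_P(L)$. Since costs and multipliers can be added and multiplied by nonnegative constants, $\mathcal M_s$ is a convex cone.

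**Note 4.3.** Suppose $L\in C^s$ is independent of $x$ and, for each $t$, $u_0(t)$ minimizes $L(t,\cdot)$ on $U$. Let $\mu(t)$ be the unique multiplier of this finite dimensional problem, so that $L_u^*+\varphi'^*\mu=0$. Taking $p=0$, we see that $\mu\in\mathcal M_s$.

By a *cutoff* at $0$ we mean a smooth $\eta:\mathbb R\to[0,1]$ which equals 1 near $0$ and has support in $(-\delta,\delta)$. Here $[-\delta,\delta]$ contains no partition point other than possibly $0$, and $\delta$ will be taken as small as needed.

**Theorem 4.4.** *Let $\tau$ be a junction, $\alpha\in E$ and $1\le s\le\infty$. Assume that* (H2) *holds or that $\kappa_\alpha(s)\le r$. Then there exists $\mu\in\mathcal M_s$ such that*
$$\mu_\alpha(t)\ge|t-\tau|^{\kappa_\alpha(s)}$$
*for $t$ near $\tau$ on the side where $\alpha$ is active.*

**Proof.** Let $\tau=0$ and $\alpha\in E^+$, write $\kappa=\kappa_\alpha$, and let $\eta$ be a cutoff. It suffices to obtain the inequality up to a positive factor. Cases 1–4 use Note 4.3. In Cases 2–5 we suppose $s>\kappa$ and construct a smooth cost.

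*Case 1: $s\le\kappa$.* Take a smooth $\chi\ge0$ with compact support in $\mathbb R$ and $\chi(0)=1$. Put $\omega(t,y)=-t^sy\chi(y/t)$ for $t>0$, and $\omega(t,y)=0$ for $t\le0$. This function is smooth away from the origin and positively homogeneous of degree $s+1$, so it is $C^s$. The cost $L=\eta(t)\omega(t,\varphi_\alpha(u))$ is nonnegative on $U$ and vanishes along $u_0$. It gives $\mu_\alpha(t)=t^s$ for small $t>0$.

*Case 2: $\kappa=k_\beta$ for some $\beta\in E^-$.* The cost $L=\eta(t)\varphi_\alpha(u)\varphi_\beta(u)$ is nonnegative on $U$ and vanishes along $u_0$. For small $t>0$ it gives $\mu_\alpha(t)=-\varphi_\beta(u_0(t))$, which has order $k_\beta$.

*Case 3: $\kappa=\ell_\alpha=r$.* Put $\psi=\sum_{\beta\in E^+}\varphi_\beta$ and $\theta(t)=\psi(u^-(t))$. Every summand of $\theta$ is $O(|t|^r)$ and is negative for small $t<0$, and one has order exactly $r$. Since $r$ is odd, $\theta(t)/t^r$ has a positive limit. As $\psi\le0$ on $U$, the point $u_0(t)$ minimizes
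$$L=\eta(t)(\psi(u)-\theta(t))^2$$
on $U$ for each $t$. We obtain $\mu_\alpha(t)=2\theta(t)$ for small $t>0$.

*Case 4: $r=1$ and $\kappa=2$.* The cost $L=-\eta(t)\varphi_\alpha(u)|u-u^-(t)|^2$ is nonnegative on $U$ and vanishes along $u_0$. It gives $\mu_\alpha(t)=|u^+(t)-u^-(t)|^2$ for small $t>0$.

*Case 5: $r\ge2$ and $\kappa=\ell_\alpha>r$.* This is the only remaining case. Here (H2) holds, and the cost will depend on the state. By Definition 3.5, either $\kappa=r+2$, or $\kappa=r+1$ and $k_\alpha>r$. In both events (1) gives
$$t^\kappa\varphi_\alpha'(u^+(t))\Delta u(t)=O(t^{2r+2}).\tag{6}$$

Write $z=(x,u)$ and $z^\pm=(x^\pm,u^\pm)$, where $\dot x^\pm=f(t,x^\pm,u^\pm)$ near $0$ and $x^\pm(0)=x_0(0)$. With $c=f_u(0,z^+(0))w\ne0$, we have
$$\Delta x=\frac{t^{r+1}}{r+1}c+O(|t|^{r+2}).$$
Fix a cutoff $\eta_0$. For a constant $N>0$, set $\pi(t)=Nt^{r+2}c$ and
$$P(t,z)=\langle\dot\pi(t),x\rangle+\langle\pi(t),f(t,z)\rangle-\eta_0(t)t^\kappa\varphi_\alpha(u),\qquad y(t)=P_z^*(t,z^+(t)).$$
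Then $y(t)=O(|t|^{r+1})$ and
$$\langle y,\Delta z\rangle=N\frac{2r+3}{r+1}|c|^2t^{2r+2}-t^\kappa\varphi'_\alpha(u^+)\Delta u+O(|t|^{2r+3}).$$
By (6), we can fix $N$ so large that the coefficient of $t^{2r+2}$ is positive. Thus, near $0$,
$$y=t^{r+1}\hat y,\qquad\Delta z=t^rh,\qquad\langle\hat y,h\rangle=t\sigma,$$
where $\hat y,h,\sigma$ are smooth, $h(0)=(0,w)\neq0$ and $\sigma(0)>0$.

Let $\Pi(t)$ be the orthogonal projection onto $h(t)^\perp$, and define
$$M(t)=\Pi(t)+\frac{\hat y(t)\hat y(t)^*}{\sigma(t)}.$$
(For $t\ne0$ this is the BFGS secant update of the identity; see [5].) The matrix $M$ is smooth and symmetric, and $M\Delta z=y$.

For any vector $\zeta=\lambda h+\Pi\zeta$ we have $t\sigma\lambda=\langle\hat y,\zeta\rangle-\langle\hat y,\Pi\zeta\rangle$. Hence $t^2|\zeta|^2$ is at most a constant times $\langle\hat y,\zeta\rangle^2+|\Pi\zeta|^2$. So, for some $\epsilon>0$ and all small $|t|$,
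$$\langle\zeta,M(t)\zeta\rangle\ge\epsilon t^2|\zeta|^2.\tag{7}$$

Put
$$V(t,z)=\tfrac12\langle z-z^-(t),M(t)(z-z^-(t))\rangle\ge0.$$
Since $M\Delta z=y$, the function $(V-P)(t,\cdot)$ is stationary at $z^+(t)$. Let $B_1,B_2$ be the closed balls of radii 1 and 2 about $z^+(0)$. On $B_2$ we have $P_{zz}=O(|t|^{r+1})=O(|t|^3)$. By (7), we can choose $\delta$ so that, for $|t|\le\delta$, the function $(V-P)(t,\cdot)$ is convex on $B_2$ and the points $z^\pm(t)$ are interior to $B_1$.

Choose a smooth $\Theta\ge0$ on $\mathbb R^{n+m}$ which vanishes on $B_1$ and satisfies
$$\Theta(z)\ge\max_{|t|\le\delta}\{P(t,z)+(V-P)(t,z^+(t))\}\qquad(z\notin B_2).$$
This is possible because the right side is continuous in $z$. For $|t|\le\delta$, the point $z^-(t)$ then minimizes $V+\Theta$, and $z^+(t)$ minimizes $V+\Theta-P$, on all of $\mathbb R^{n+m}$.

With a cutoff $\eta$ supported in $(-\delta,\delta)$, define
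$$L=\begin{cases}\eta(V+\Theta)&\text{if }t\le0,\\ \eta(V+\Theta)+(1-\eta)P&\text{if }t>0.\end{cases}$$
This function is smooth because $\eta=1$ near $0$. Let $(p,\mu)=0$ for $t\le0$. For $t>0$ let $p=\pi$, $\mu_\alpha=\eta_0t^\kappa$ and $\mu_i=0$ $(i\ne\alpha)$. Then 3.1(i) holds.

The function
$$\tilde L(t,z)=L(t,z)-\langle\dot p(t),x\rangle-\langle p(t),f(t,z)\rangle+\mu_\alpha(t)\varphi_\alpha(u)$$
equals $\eta(V+\Theta)$ for $t\le0$ and $\eta(V+\Theta-P)$ for $t>0$. It is therefore minimized at $(x_0(t),u_0(t))$ for every $t$. Differentiating in $z$ gives 3.1(ii) and (iii), and fixing $x=x_0(t)$ gives (iv).

We finish with the usual verification argument, which is also used for inverse problems in [11]. For $(x,u)\in S$,
$$I(x,u)\ge\int_T\tilde L(t,x,u)\,dt+\langle p(t_1),\xi_1\rangle\ge\int_T\tilde L(t,x_0,u_0)\,dt+\langle p(t_1),\xi_1\rangle=I(x_0,u_0).$$
Thus $\mu\in\mathcal M_s$. $\square$

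## 5. Normality and uniqueness

The last two theorems single out those elements of $\mathcal N$ which a $C^s$ cost can detect.

**Definition 5.1.** Let $\mathcal N_s$ be the convex cone of all $(q,\nu)\in\mathcal N$ for which there is a constant $C$ such that, for every junction $\tau$ and every $\alpha$ in the corresponding set $E$,
$$\nu_\alpha(t)\ge-C|t-\tau|^{\kappa_\alpha(s)}\qquad(t\text{ near }\tau).$$
The process is *$s$-normal* if $\mathcal N_s=\{0\}$.

The inequality is a test on finitely many derivatives. On the side where $\alpha$ is active, expand $\nu_\alpha$ in powers of $|t-\tau|$. The inequality holds precisely when the first nonzero coefficient of order less than $\kappa_\alpha(s)$, if there is one, is positive.

The cones $\mathcal N_s$ decrease as $s$ increases. Strong normality implies $s$-normality, which in turn implies weak normality.

**Theorem 5.2.** *Assume* (H1). *If $L\in C^s$ and $(p,\mu)\in\Lambda_P(L)$, then*
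$$\Lambda(L)\subset(p,\mu)+\mathcal N_s.$$
*In particular, if $(x_0,u_0)$ is $s$-normal, then $\Lambda(L)$ is a singleton for all $L\in\mathcal F_s$.*

**Proof.** Let $(\bar p,\bar\mu)\in\Lambda(L)$. Then $(q,\nu)=(\bar p-p,\bar\mu-\mu)$ belongs to $\mathcal N$, and $\nu_\alpha\ge-\mu_\alpha$ for $\alpha\in R$. At a junction, for $\alpha\in E$, Theorem 4.2 shows that $\nu_\alpha$ cannot have a negative leading coefficient of order less than $\kappa_\alpha(s)$. So $(q,\nu)\in\mathcal N_s$. The last assertion follows from Theorem 3.3. $\square$

This already shows that strong normality is not necessary for uniqueness when the costs are smooth, as the following examples make clear. In each of them $x_0(t_0)=\xi_0=0$, the point $\xi_1$ is the one reached by $u_0$, and (H1) and (H2) hold.

**Example 5.3.** Let $T=[-2,2]$, $m=1$, $\varphi(u)=-u$ and $\theta(t)=t^2-1$. Given integers $r\ge1$ and $j\ge0$, set
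$$f=\big(u,\ \tfrac12t\,\theta^j(u-\theta^r)^2\big),\qquad u_0(t)=\begin{cases}\theta(t)^r&\text{if }|t|\ge1,\\0&\text{if }|t|\le1.\end{cases}$$
For $(q,\nu)\in\mathcal N$, the vector $q$ is constant and $q_1+q_2t\theta^j(u_0-\theta^r)=-\nu$. The outer arcs give $q_1=0$, and then
$$\nu(t)=q_2\,t\,\theta(t)^{r+j}\qquad(|t|<1),$$
with $q_2$ arbitrary. Thus the process is never strongly normal.

If $q_2\ne0$, then $\nu$ has order $r+j$ at both junctions and is negative near one of them. Both junctions have order $r$ and order of contact $r$. Hence the process is $s$-normal if and only if
$$r\text{ is even},\qquad j\le1,\qquad s>r+j.$$
For instance, if $r=2$ and $j=0$, every $C^3$ cost minimized by this process has exactly one multiplier. $\square$

**Example 5.4.** Let $T=[-1,1]$, $m=3$, $\varphi=(-u_1,-u_2)$ and $r\ge1$. Set
$$f=\big(u_3,\ u_3(u_2-u_1)\big),\qquad u_0(t)=\begin{cases}(|t|^{r+1},|t|^{r+1},0)&\text{if }t\le0,\\(0,0,t^r)&\text{if }t\ge0.\end{cases}$$
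The space $\mathcal N$ is spanned by $q=(0,1)$, with $\nu=0$ for $t<0$ and $\nu=(t^r,-t^r)$ for $t>0$. The junction has order $r$, and $k_1=k_2=\kappa_1=\kappa_2=r+1$. So the process is $s$-normal exactly when $s\ge r+1$.

It follows that no two of the conditions in Definition 5.1 coincide. The case $r=1$ shows that strong normality is not necessary for uniqueness already for $C^2$ costs. $\square$

The phenomenon also occurs for dynamics affine in the control.

**Example 5.5.** Let $T=[-1,1]$, $m=2$, $\varphi=(-u_1,-u_2)$ and
$$f=\big(u_1-t^2,\ x_1(u_2-u_1)\big).$$
Take $u_0=(t^2,t^2)$ for $t\le0$ and $u_0=0$ for $t\ge0$. Then $\mathcal N$ is spanned by $q=(0,3)$, with $\nu=0$ for $t<0$ and $\nu=(-t^3,t^3)$ for $t>0$. Here $r=k_1=k_2=2$ and $\kappa_1=\kappa_2=4$. The process is $s$-normal exactly when $s\ge4$. $\square$

To prove that $s$-normality cannot be weakened, we construct the dominating multiplier called for in Section 2.

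**Lemma 5.6.** *Assume that* (H2) *holds, or that $\kappa_\alpha(s)\le r$ at every junction for all $\alpha\in E$. Then for each $(q,\nu)\in\mathcal N_s$ there exists $\mu\in\mathcal M_s$ with $\mu_\alpha+\nu_\alpha\ge0$ on $T$ for all $\alpha\in R$.*

**Proof.** The interval $T$ is compact, and $\mathcal M_s$ is a convex cone whose elements have nonnegative inequality components. It is therefore enough, given $\alpha\in R$ and $\tau\in T$, to find $\mu\in\mathcal M_s$ with $\mu_\alpha+\nu_\alpha\ge0$ near $\tau$. Let $\tau=0$, let $\eta$ be a cutoff, and put $C=\sup|\nu_\alpha|$.

If $\alpha$ is inactive on a punctured neighborhood of $0$ in $T$, take $\mu=0$. If it is active on such a neighborhood, apply Note 4.3 to $L=-C\eta(t)\varphi_\alpha(u)$. Otherwise $0$ is an interior partition point, of some order $r$, and we may suppose $\alpha\in E^+$.

If $1\le r<\infty$, take a multiple of the function provided by Theorem 4.4.

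If $r=0$, choose a smooth $\chi\ge0$ on $\mathbb R^m$ equal to 1 near $u_0(0+)$ and to 0 near $u_0(0-)$. For small $\delta$, Note 4.3 applies to $L=-C\eta(t)\chi(u)\varphi_\alpha(u)$, and it gives $\mu_\alpha=C$ for small $t>0$.

If $r=\infty$, then $\nu_\alpha(t)=O(|t|^j)$ for all $j$, by Lemma 4.1. Choose a smooth $\chi\ge0$ supported in $[\frac12,4]$ and equal to 1 on $[1,2]$. For large $i_0$, put
$$c_i=\max\{|\nu_\alpha(t)|:2^{-i}\le t\le2^{1-i}\},\qquad\psi(t)=\sum_{i\ge i_0}c_i\chi(2^it).$$
Since $\sum_ic_i2^{ij}<\infty$ for every $j$, the function $\psi$ is smooth. It vanishes for $t\le0$ and dominates $|\nu_\alpha|$ for small $t>0$. Now apply Note 4.3 to $L=-\eta(t)\psi(t)\varphi_\alpha(u)$. $\square$

We can now answer the question posed at the outset. The standing assumptions of Section 3 (smooth data, the rank condition and finitely many smooth arcs) remain in force.

**Theorem 5.7.** *Assume* (H1) *and* (H2), *and let $1\le s\le\infty$. Then the following are equivalent:*

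a. *$(x_0,u_0)$ is $s$-normal.*

b. *$\Lambda(L)$ is a singleton for all $L\in\mathcal F_s$.*

c. *$\Lambda(L)$ has at most one element for every $L\in C^s$ such that $(x_0,u_0)$ solves* P($L$) *globally.*

*Moreover, if $(x_0,u_0)$ is weakly normal, then*
$$\max_{L\in\mathcal F_s}\dim\Lambda(L)=\dim\mathcal N_s.$$

**Proof.** (a) $\Rightarrow$ (b): This is Theorem 5.2.

(b) $\Rightarrow$ (c): Global solutions are local solutions.

(c) $\Rightarrow$ (a): Let $(q,\nu)\in\mathcal N_s$. Take $\mu$ as in Lemma 5.6, with its associated $L$ and $p$. Both $(p,\mu)$ and $(p+q,\mu+\nu)$ belong to $\Lambda(L)$, so $(q,\nu)=0$.

For the last assertion, Theorems 3.3 and 5.2 give $\dim\Lambda(L)\le\dim\mathcal N_s$ for all $L\in\mathcal F_s$. Conversely, choose elements $(q^i,\nu^i)$ of $\mathcal N_s$ forming a basis of its span, and add the costs which Lemma 5.6 provides for them. The sum belongs to $\mathcal F_s$. Its multiplier set contains the sum $(p,\mu)$ of the associated multipliers, together with every $(p+q^i,\mu+\nu^i)$. $\square$

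Finally, we identify cases in which the characterization of [4] persists, with no need for (H1) or (H2).

**Theorem 5.8.** *Suppose that $\kappa_\alpha(s)\le r$ at every junction for all $\alpha\in E$. This holds if $s=1$. It holds for every $s$ if, at each junction, $E$ has a single element $\alpha$ and $k_\alpha=r$ is odd. Then the following are equivalent:*

a. *$(x_0,u_0)$ is strongly normal.*

b. *$\Lambda(L)$ is a singleton for all $L\in\mathcal F_s$.*

**Proof.** (a) $\Rightarrow$ (b): The set $\Lambda(L)$ is nonempty by Theorem 3.3, and any two of its elements differ by an element of $\mathcal N$.

(b) $\Rightarrow$ (a): Lemma 4.1 gives $\mathcal N_s=\mathcal N$. Lemma 5.6, applied as in the preceding proof, gives $\mathcal N_s=\{0\}$. $\square$

Apart from the cases covered by Theorem 5.8, we have not determined the exact condition when (H1) or (H2) fails. Processes with infinitely many arcs are not treated here.
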